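\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[top=1in,bottom=1in,left=1.3in,right=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cp}{\mathbb{C}^{+}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the limit theorem for the spectral distribution of general information-plus-noise type matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $C_n=\frac1N T_n^{1/2}(R_n+X_n)(R_n+X_n)^*T_n^{1/2}$, where the $n\times N$ matrix $X_n$ has independent standardized entries satisfying the Lindeberg condition and $n/N\to c\in(0,\infty)$. Suppose that the nonrandom matrices $T_n\ge0$ and $\frac1NR_nR_n^*$ commute and that their joint spectral distribution converges. We give a short, self-contained proof of the theorem of Zhou, Bai and Hu that the spectral distribution of $C_n$ converges almost surely, with a limit described by two equations for its Stieltjes transform $m$ and an auxiliary function $g$. The equations come from one resolvent identity and first moment estimates. Their solution is unique, for every $c$, under the sign conditions $\Im g\ge0$ and $\Im(zm)\ge0$. The second condition is missing from the original statement, and we show by an example that it is needed.
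\end{abstract}

\noindent\textbf{Keywords:} Limiting spectral distribution, Information-plus-noise matrix, Stieltjes transform

\section{Introduction}

For an $n\times n$ Hermitian matrix $S$, let $F^S(x)$ be the proportion of its eigenvalues that do not exceed $x$. This is the empirical spectral distribution (ESD) of $S$, and a weak limit of ESDs is a limiting spectral distribution (LSD). A finite measure $F$ on the line has the Stieltjes transform
\[
m_F(z)=\int\frac{dF(\lambda)}{\lambda-z},\qquad z\in\Cp=\{z:\Im z>0\},
\]
so that $m_{F^S}(z)=\frac1n\tr(S-zI)^{-1}$. By the continuity theorem, probability distributions $F_n$ converge weakly to a probability distribution $F$ as soon as $m_{F_n}\to m_F$ on a dense subset of $\Cp$. If $F$ is carried by $[0,\infty)$, then
\begin{equation}\label{signs}
\Im m_F(z)\ge0,\qquad \Im\big(zm_F(z)\big)\ge0 .
\end{equation}

The LSD of centered sample covariance matrices goes back to Mar\v{c}enko and Pastur \cite{MP}, and Silverstein \cite{S} obtained it for a general population covariance under a second moment assumption. Dozier and Silverstein \cite{DS} added a nonrandom signal to white noise. Zhou, Bai and Hu \cite{ZBH} combined the two models in the general information-plus-noise type matrix
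\[
C_n=\frac1N T_n^{1/2}(R_n+X_n)(R_n+X_n)^*T_n^{1/2},
\]
and found its LSD when $T_n$ commutes with $R_nR_n^*$. Their proof follows \cite{DS}. It truncates and recenters the entries, compares the resolvent with the inverse of a random matrix, expands the difference in eight bilinear forms, and estimates sixth and twelfth moments. The later paper \cite{ZHBS} restates the theorem under the Lindeberg condition, with uniqueness asserted for $c\le1$, and gives a further proof of convergence for all $c>0$.

Noncentral models have also been studied without commutativity. Hachem, Loubaton and Najim \cite{HLN} construct deterministic equivalents for noise with a variance profile and more than four moments. Wen et al.\ \cite{W}, under trace normalizations, use the Lindeberg replacement principle to reduce to known Gaussian results. Much finer spectral information is obtained in \cite{ZZXS,HHB}, under norm bounds and higher moment assumptions. For the Mar\v{c}enko--Pastur law itself, Yaskov \cite{Y} gave a short proof in the line of Bai and Zhou \cite{BZ}. It uses only the concentration of the trace of the resolvent and a weak law for quadratic forms.

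The purpose of this paper is to prove the theorem of \cite{ZBH} with these two probabilistic inputs alone. The proof covers all $c>0$ and the Lindeberg condition, and it puts no norm or moment bound on $T_n$ or $R_n$. There are two simplifications.

First, we apply the resolvent identity to the noise part of a column as well as to the whole column. The result, \eqref{id2} below, is only a rearrangement of the Sherman--Morrison formula, but it displays the factor $1+cg$ of the limiting equations directly. No expansion and cancellation is needed, and neither are high moments, Gaussian comparison or a separate existence proof for the equations.

Second, we rewrite the equations as a fixed point problem built from positive combinations and the map $p\mapsto-1/p$. Uniqueness then follows because these operations do not increase hyperbolic distance. This principle is borrowed from Helton, Rashidi Far and Speicher \cite{HRS} and, in the scalar form used here, from Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK}. The overall scheme follows \cite{BZ,Y}, and the device of testing against the inverse of a candidate matrix is that of \cite{S,DS}.

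One point of the original statement must be corrected. It asserts uniqueness among all $m,g\in\Cp$, which is false. We prove uniqueness under the additional condition $\Im(zm)\ge0$, which the Stieltjes transform of the LSD satisfies by \eqref{signs}.

Section \ref{main} states the theorem and Section \ref{proof} proves it. Section \ref{example} gives the counterexample. The Appendix proves the two probabilistic inputs. Apart from elementary facts, we quote only the continuity theorem, Cauchy's interlacing theorem and the bounded differences inequality.

\section{Main result}\label{main}

Let $N=N(n)$, and let the $n\times N$ complex random matrices $X_n=(x_{ij})$ be defined on one probability space. All limits are taken as $n\to\infty$.

\begin{itemize}
\item \textbf{Assumption (a)}: $c_n=n/N\to c\in(0,\infty)$.
\item \textbf{Assumption (b)}: For each $n$ the $x_{ij}$ are independent, $\E x_{ij}=0$ and $\E|x_{ij}|^2=1$. For every $\eta>0$,
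\[
L_n(\eta)=\frac1{nN}\sum_{i,j}\E|x_{ij}|^2\mathbf 1_{\{|x_{ij}|>\eta\sqrt n\}}\to0 .
\]
\item \textbf{Assumption (c)}: The $n\times N$ matrix $R_n$ and the $n\times n$ Hermitian matrix $T_n\ge0$ are nonrandom, and $T_n$ commutes with $R_nR_n^*$.
\item \textbf{Assumption (d)}: Let $s_i$ and $t_i$ be the eigenvalues of $\frac1NR_nR_n^*$ and $T_n$ in a common orthonormal eigenbasis. Then $H_n=\frac1n\sum_i\delta_{(s_i,t_i)}$ converges weakly to a probability distribution $H$ on $[0,\infty)^2$.
\end{itemize}

By dominated convergence, Assumption (b) includes the setting of \cite{ZBH}, in which the entries are i.i.d.\ copies of one standardized variable.

\begin{thm}\label{thm1}
Let Assumptions (a)--(d) hold. With probability one, $F^{C_n}$ converges weakly to a nonrandom probability distribution $F$. For every $z\in\Cp$, the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
m&=\int\frac{dH(s,t)}{\frac{st}{1+cg}-(1+cmt)z+t(1-c)},\\
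g&=\int\frac{t\,dH(s,t)}{\frac{st}{1+cg}-(1+cmt)z+t(1-c)},
\end{aligned}
\right.
\end{equation}
with absolutely convergent integrals, has exactly one solution in
\[
\mathcal U_z=\{(m,g)\in\mathbb C^2:\ \Im(zm)\ge0,\ \Im g\ge0,\ 1+cg\ne0\}.
\]
This solution has $m=m_F(z)\in\Cp$. It has $g\in\Cp$ unless $H(t=0)=1$, in which case $(m,g)=(-1/z,0)$.
\end{thm}

\begin{remark}
Thus, when $H(t>0)>0$, the pair $(m,g)$ is the only solution in $\Cp\times\Cp$ with $\Im(zm)\ge0$. This sign condition appears in the uniqueness theorem of \cite{DS}. It is used tacitly in \cite[Section 3.3]{ZBH}, where the inequality $1-A_2(g)>0$ is deduced.
\end{remark}

Below, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $v=\Im z$. The letter $K$ stands for constants that depend only on $z$ and $\sup_nc_n$. We often omit the index $n$ from matrices.

\section{Proof of Theorem \ref{thm1}}\label{proof}

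\subsection{Truncation and tightness}

Let $P_\tau$ be the orthogonal projection onto the span of the common eigenvectors with $s_i,t_i\le\tau$. Its corank is $nh_n(\tau)$, where $h_n(\tau)=H_n(\max(s,t)>\tau)$. By Assumption (d), $\sup_nh_n(\tau)\to0$ as $\tau\to\infty$. By Cauchy's interlacing theorem, compressing a Hermitian matrix to a subspace of codimension $k$ changes the number of eigenvalues above any level by at most $k$. Hence
\begin{equation}\label{rank}
\sup_x\big|F^{C_n}(x)-F^{P_\tau C_nP_\tau}(x)\big|\le h_n(\tau).
\end{equation}
Since $\frac1n\E\tr P_\tau C_nP_\tau\le\tau(\tau+1)$, Markov's inequality gives
\[
1-\E F^{C_n}(x)\le h_n(\tau)+\tau(\tau+1)/x,\qquad x>0 .
\]
So Assumptions (a)--(d) imply that $\{\E F^{C_n}\}$ is tight.

Now put
\begin{equation}\label{eps}
\varepsilon_n=n^{-1/2}+\inf_{\eta>0}\big(\eta+L_n(\eta)\big),\qquad \tau_n=1+|\ln\varepsilon_n| .
\end{equation}
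Then $\varepsilon_n\to0$, $\tau_n\to\infty$, and $\tau_n^k\varepsilon_n\to0$ for each fixed $k$. Replacing $(R_n,T_n)$ by $(P_{\tau_n}R_n,P_{\tau_n}T_n)$ turns $C_n$ into $P_{\tau_n}C_nP_{\tau_n}$ and moves a mass $h_n(\tau_n)\to0$ of $H_n$ to the origin. The assumptions still hold, with the same $H$. By \eqref{rank} we may therefore assume that
\[
\|T_n\|\le\tau_n,\qquad \|\tfrac1NR_nR_n^*\|\le\tau_n .
\]
The matrix $X_n$ is left unchanged.

\subsection{Completing the proof}\label{complete}

Fix $z\in\Cp$. Let $a_j$ and $x_j$ be the $j$th columns of $A=N^{-1/2}T^{1/2}R$ and $X$, and write
\[
\xi_j=N^{-1/2}T^{1/2}x_j,\qquad y_j=a_j+\xi_j,\qquad Y=(y_1,\dots,y_N),
\]
so that $C=YY^*$. Define
\[
G=(C-zI)^{-1},\qquad G_j=(C-y_jy_j^*-zI)^{-1},\qquad \beta_j=1-y_j^*Gy_j .
\]
The singular value decomposition of $Y$ gives $\|GY\|^2\le\sup_{\lambda\ge0}\lambda/|\lambda-z|^2$ and $\|Y^*GY\|\le\sup_{\lambda\ge0}\lambda/|\lambda-z|$. Thus we have the nonrandom bounds
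\begin{equation}\label{bounds}
\|G\|,\ \|G_j\|\le1/v,\qquad \|Gy_j\|,\ |\beta_j|\le K,\qquad \|a_j\|\le\tau_n .
\end{equation}

The resolvent identity reads $G_j-G=G_jy_jy_j^*G=Gy_jy_j^*G_j$. Apply its first form to $y_j$. Apply its second form to $\xi_j$ and add $Gy_j$ to both sides. This gives
\begin{align}
Gy_j&=\beta_jG_jy_j,\label{id1}\\
(1+y_j^*G_j\xi_j)\,Gy_j&=Ga_j+G_j\xi_j.\label{id2}
\end{align}

Next we introduce the nonrandom quantities
\[
m_n=\tfrac1n\E\tr G,\quad g_n=\tfrac1n\E\tr TG,\quad
\alpha_n=1+c_ng_n,\quad w_n=c_n-1+c_nzm_n .
\]
Both $m_n$ and $g_n$ are Stieltjes transforms of finite measures on $[0,\infty)$, so \eqref{signs} yields
\begin{equation}\label{pos}
\Im\alpha_n\ge0,\qquad \Im w_n\ge0,\qquad |z\alpha_n|\ge\Im(z\alpha_n)\ge v .
\end{equation}
Let
\[
B=\frac{AA^*}{\alpha_n}-w_nT-zI,\qquad d_n(s,t)=\frac{st}{\alpha_n}-tw_n-z .
\]
Here $d_n$ is the denominator in \eqref{sys} with $(c_n,m_n,g_n)$ in place of $(c,m,g)$. By Assumption (c), $B$ is normal with eigenvalues $d_n(s_i,t_i)$. By \eqref{pos}, $\Im d_n\le-v$, and so $\|B^{-1}\|\le1/v$.

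\begin{lemma}\label{key}
For every nonrandom $n\times n$ matrix $M$ with $\|M\|\le1$,
\[
\tfrac1N\big|\E\tr MGB-\tr M\big|\le K\tau_n^K\varepsilon_n .
\]
\end{lemma}

\begin{proof}
Write $U_j\approx V_j$ if $\frac1N\sum_j\E|U_j-V_j|\le K\tau_n^K\varepsilon_n$. This relation survives multiplication by any random factors bounded by $K\tau_n^K$.

The matrix $G_j$ is independent of $x_j$, and $\E\xi_j\xi_j^*=T/N$. Hence $a_j^*MG_j\xi_j$ and $\xi_j^*MG_ja_j$ have second absolute moments at most $\tau_n^3/(Nv^2)$. Together with Lemmas \ref{quad} and \ref{conc}, this shows that
\[
a_j^*MG_j\xi_j\approx0,\qquad \xi_j^*MG_ja_j\approx0,\qquad
\xi_j^*MG_j\xi_j\approx\tfrac1N\tr MG_jT\approx\tfrac1N\E\tr MGT .
\]
In particular, the case $M=I$ gives $1+y_j^*G_j\xi_j\approx\alpha_n$.

Multiply \eqref{id1} on the left by $\xi_j^*M$, and \eqref{id2} by $a_j^*M$. The factors $\beta_j$, $a_j^*MGy_j$ and $1/\alpha_n$ are bounded by $K\tau_n$, by \eqref{bounds} and \eqref{pos}. Therefore
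\[
\xi_j^*MGy_j\approx\beta_j\,\tfrac1N\E\tr MGT,\qquad
a_j^*MGy_j\approx\frac{a_j^*MGa_j}{\alpha_n}.
\]
The left sides add up to $y_j^*MGy_j$. Moreover, $GC=I+zG$ implies $\frac1N\sum_j\E\beta_j=1-\frac1N\E\tr GC=-w_n$. Adding, averaging over $j$ and taking expectations, we get
\[
\frac1N\Big|\E\tr MGC-\E\tr MG\Big(\frac{AA^*}{\alpha_n}-w_nT\Big)\Big|\le K\tau_n^K\varepsilon_n .
\]
Substituting $GC=I+zG$ proves the lemma.
\end{proof}

The choices $M=vB^{-1}$ and $M=v\tau_n^{-1}B^{-1}T$ give
\begin{equation}\label{approx}
m_n=\int\frac{dH_n}{d_n}+o(1),\qquad g_n=\int\frac{t\,dH_n}{d_n}+o(1).
\end{equation}
The first integrand is bounded by $1/v$. To bound the second, note that $w_n/z$ is the Stieltjes transform of the probability distribution
\[
\E F^{Y^*Y}=(1-c_n)\mathbf 1_{[0,\infty)}+c_n\E F^{C_n}.
\]
These distributions are tight, so $\kappa=\inf_n\Im(w_n/z)>0$. By \eqref{pos},
\[
\Im\frac{d_n}{z}=\Im\frac{st}{z\alpha_n}-t\,\Im\frac{w_n}{z}\le-\kappa t,
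\qquad\text{whence}\qquad \Big|\frac t{d_n}\Big|\le\frac1{\kappa|z|}.
\]

It follows from \eqref{approx} that the sequence $(m_n,g_n)$ is bounded. Let $(m,g)$ be its limit along a subsequence. By \eqref{pos}, $(m,g)\in\mathcal U_z$. Along this subsequence the integrands in \eqref{approx} are uniformly bounded and converge, uniformly on compact sets, to the continuous integrands in \eqref{sys}. Since $H_n\to H$ weakly, $(m,g)$ solves \eqref{sys}. By Theorem \ref{thm2} below there is no other solution in $\mathcal U_z$. Hence the whole sequence converges to this solution, which we denote by $(m(z),g(z))$.

Let $F$ be a weak limit point of the tight sequence $\{\E F^{C_n}\}$. It is a probability distribution, and $m_F(z)=m(z)$ for all $z\in\Cp$. By Lemma \ref{conc} and the Borel--Cantelli lemma, $\frac1n\tr G-m_n\to0$ almost surely for each $z$. So, with probability one, $m_{F^{C_n}}\to m_F$ on a countable dense subset of $\Cp$, and $F^{C_n}\to F$ weakly.

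\subsection{Unique solution to \eqref{sys}}

The remaining assertions of Theorem \ref{thm1} are deterministic.

\begin{thm}\label{thm2}
Under Assumptions (a), (c) and (d), the system \eqref{sys} has at most one solution in $\mathcal U_z$ for each $z\in\Cp$. Such a solution equals $(-1/z,0)$ if $H(t=0)=1$, and lies in $\Cp\times\Cp$ otherwise.
\end{thm}

\begin{proof}
The case $H(t=0)=1$ is immediate, so let $H(t>0)>0$. For a solution in $\mathcal U_z$, put $\alpha=1+cg$, $w=c-1+czm$ and
\[
d=\frac{st}{\alpha}-(z+tw),\qquad \underline d=\frac{st}{z+tw}-\alpha .
\]
The denominator in \eqref{sys} is $d$, and $\Im d\le-v$. Hence $m$, $g$ and $\alpha$ lie in $\Cp$, and $\Im\underline d\le-\Im\alpha<0$.

The two equations give $\alpha w=w+cgw=c-1+c\int(z+tw)\,d^{-1}\,dH$. Divide by $\alpha$, and use that $\alpha d=(z+tw)\underline d$ and that $\underline d=-\alpha$ when $s=0$. We obtain
\begin{equation}\label{sym}
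\alpha=1+c\int\frac{t\,dH}{d},\qquad w=\int\frac{d\underline H}{\underline d},
\end{equation}
where
\[
\underline H=cH|_{\{s>0\}}+\big(1-cH(s>0)\big)\delta_{(0,0)} .
\]
Since $R_n$ has rank at most $N$, we have $H(s>0)\le\liminf H_n(s>0)\le1/c$. So $\underline H$ is a probability measure, even when $c>1$. In particular $w\in\Cp$.

Suppose there are two different solutions. From now on $\alpha=(\alpha_1,\alpha_2)$, $w$, $d$ and $\underline d$ denote the corresponding pairs. Operations on pairs act coordinatewise, and a number is identified with a constant pair. For a pair $p$ in the closed upper half-plane, let
\[
\Phi(p)=r\sqrt{\Im p_1\,\Im p_2}-|p_1-p_2|,\qquad\text{where}\quad
r=\max_{q\in\{\alpha,w\}}\frac{|q_1-q_2|}{\sqrt{\Im q_1\,\Im q_2}}>0 .
\]
By the choice of $r$,
\begin{equation}\label{min}
\min\{\Phi(\alpha),\Phi(w)\}=0 .
\end{equation}
We use two rules:
\[
\Phi\Big(\int p\,d\mu\Big)\ge\int\Phi(p)\,d\mu,\qquad\qquad
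\Phi(-1/p)=\frac{\Phi(p)}{|p_1p_2|}\quad(p_1p_2\ne0).
\]
The first holds for a positive measure $\mu$ and integrable $p$, and so for finite sums with nonnegative coefficients. It follows from the Cauchy--Schwarz and triangle inequalities. The second follows from $\Im(-1/p_k)=\Im p_k/|p_k|^2$.

Now $\Phi(z+tw)\ge\Phi(z)=rv>0$. As $-d=(z+tw)+st(-1/\alpha)$, we get $\Phi(-d)>0$ and hence $\Phi(1/d)>0$ for all $(s,t)$. Since $\Phi(1)=0$ and $H(t>0)>0$, the first equation of \eqref{sym} gives $\Phi(\alpha)>0$. In the same way, $-\underline d=\alpha+st\big(-1/(z+tw)\big)$ gives $\Phi(1/\underline d)>0$, and the second equation gives $\Phi(w)>0$. This contradicts \eqref{min}.
\end{proof}

The proof of Theorem \ref{thm1} is complete.

\section{An example}\label{example}

We show that the condition $\Im(zm)\ge0$ cannot be replaced by $m\in\Cp$. Take $N=n$, $T_n=I$ and $R_n=\sqrt N\,I$, so that $c=1$ and $H=\delta_{(1,1)}$. The system \eqref{sys} is then equivalent to
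\[
g=m,\qquad m(1+m)^2=-1/z .
\]
At $z=(211+102i)/50$ the right side is $(-422+204i)/13^3$, and the three roots are
\[
m^{(1)}=\frac{-2+3i}{13},\qquad m^{(2)}=\frac{-18+i}{13},\qquad m^{(3)}=\frac{-6-4i}{13}.
\]
Thus \eqref{sys} has two solutions in $\Cp\times\Cp$. Since $\Im(zm^{(1)})=33/50$ and $\Im(zm^{(2)})=-5/2$, the Stieltjes transform of the LSD is $m^{(1)}$. The cubic has no real root for any $z\in\Cp$, so by continuity it has exactly two roots in $\Cp$ for every such $z$.

\appendix
\section{Appendix}

Both lemmas are standard; compare \cite{BZ,Y}. We keep the notation of Section \ref{complete}, and $\varepsilon_n$ is given by \eqref{eps}.

\begin{lemma}\label{quad}
For each $j$, let $M_j$ be an $n\times n$ random matrix independent of $x_j$, with $\|M_j\|\le1$. Then
\[
\frac1{nN}\sum_{j=1}^N\E\big|x_j^*M_jx_j-\tr M_j\big|\le2\varepsilon_n .
\]
\end{lemma}

\begin{proof}
Fix $j$ and $\eta>0$, and condition on $M_j=(\mu_{ik})$. In the off-diagonal sum $\sum_{i\ne k}\mu_{ik}\bar x_{ij}x_{kj}$, terms with different sets $\{i,k\}$ are orthogonal. Its second absolute moment is therefore at most $2\sum_{i,k}|\mu_{ik}|^2\le2n$.

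For the diagonal sum, write $|x_{ij}|^2=U_i+V_i$ with $U_i=|x_{ij}|^2\mathbf 1_{\{|x_{ij}|\le\eta\sqrt n\}}$. Then
\[
\sum_i\mu_{ii}(|x_{ij}|^2-1)=\sum_i\mu_{ii}(U_i-\E U_i)+\sum_i\mu_{ii}(V_i-\E V_i).
\]
Since $\E U_i^2\le\eta^2n$, the first sum on the right has second absolute moment at most $\eta^2n^2$. Altogether,
\[
\E\big|x_j^*M_jx_j-\tr M_j\big|\le\sqrt{2n}+\eta n+2\sum_i\E V_i .
\]
Summing over $j$ and dividing by $nN$ gives the bound $\sqrt{2/n}+\eta+2L_n(\eta)$. Take the infimum over $\eta$.
\end{proof}

\begin{lemma}\label{conc}
Let $M$ be nonrandom with $\|M\|\le1$. Then $|\tr M(G-G_j)|\le2/v$, and
\[
\mathbf P\big(|\tr MG-\E\tr MG|\ge\lambda\big)\le4\exp\Big(-\frac{\lambda^2v^2}{16N}\Big),\qquad\lambda>0 .
\]
In particular, $\E|\tr MG-\E\tr MG|\le K\sqrt N$.
\end{lemma}

\begin{proof}
The matrix $G-G_j$ has rank at most one and norm at most $2/v$, which gives the first claim. As $G_j$ does not involve $x_j$, changing $x_j$ alone changes $\tr MG$ by at most $4/v$.

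The bounded differences inequality \cite{McD} states that if a real function $f$ of $N$ independent arguments changes by at most $b$ when any one argument is changed, then $\mathbf P(|f-\E f|\ge\lambda)\le2\exp(-2\lambda^2/(Nb^2))$. Apply it to the real and imaginary parts of $\tr MG$, with $b=4/v$ and with $\lambda/\sqrt2$ in place of $\lambda$. Integrating the tail bound gives the last claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AEK} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger. Quadratic vector equations on complex upper half-plane. arXiv:1506.05095, 2015.

\bibitem{BZ} Z.D. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statistica Sinica}, 18:425--442, 2008.

\bibitem{DS} R.B. Dozier and J.W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. \emph{Journal of Multivariate Analysis}, 98(4):678--694, 2007.

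\bibitem{HLN} W. Hachem, P. Loubaton and J. Najim. Deterministic equivalents for certain functionals of large random matrices. \emph{The Annals of Applied Probability}, 17(3):875--930, 2007.

\bibitem{HRS} J.W. Helton, R. Rashidi Far and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. arXiv:math/0703510, 2007.

\bibitem{HHB} C. Hu, J. Hu and Z.D. Bai. Local laws and edge universality for noncentral sample covariance matrices. arXiv:2608.27307, 2026.

\bibitem{MP} V.A. Mar\v{c}enko and L.A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Mathematics of the USSR-Sbornik}, 1(4):457--483, 1967.

\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University Press, 1989.

\bibitem{S} J.W. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{Journal of Multivariate Analysis}, 55(2):331--339, 1995.

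\bibitem{W} C.K. Wen, G.M. Pan, K.K. Wong, M.H. Guo and J.C. Chen. A deterministic equivalent for the analysis of non-Gaussian correlated MIMO multiple access channels. arXiv:1108.4096, 2011.

\bibitem{Y} P. Yaskov. A short proof of the Marchenko--Pastur theorem. arXiv:1506.04922, 2015.

\bibitem{ZBH} H. Zhou, Z.D. Bai and J. Hu. The limiting spectral distribution of large dimensional general information-plus-noise type matrices. arXiv:2201.12079, 2022.

\bibitem{ZHBS} H. Zhou, J. Hu, Z.D. Bai and J.W. Silverstein. Analysis of the limiting spectral distribution of large dimensional general information-plus-noise type matrices. arXiv:2302.01711, 2023.

\bibitem{ZZXS} Z. Zhuang, X. Zhang, D. Xu and S. Song. No eigenvalues outside the limiting support of generally correlated and noncentral sample covariance matrices. arXiv:2507.03356, 2025.

\end{thebibliography}

\end{document}
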